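# Self-regularized mirror descent exists exactly in online learnable spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schölpple, Liu and Steinwart call a learning method self-regularized in a Banach space of functions if none of its predictors has a much larger norm than its empirical risk requires. They derive learning rates from this property and verify it for mirror descent with a strongly convex mirror map. We determine how far the latter result extends. In a separable space with pointwise closed unit ball, some mirror descent with data-independent step sizes is self-regularized for all smooth convex losses if and only if the unit ball is online learnable. The constant can then be taken arbitrarily close to the Hilbert space value 2. Otherwise every mirror map fails, already for the least squares loss or Huber's loss. Consequently, no self-regularized mirror descent learns a single noisy decision stump uniformly over input distributions, whichever space it is run in.

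## 1. Introduction

The norm of a predictor can be kept small by penalizing it or by stopping an iteration early. Schölpple, Liu and Steinwart [11] treat both mechanisms through one inequality. For a family of predictors $f_{D,t}$ in a function space $F$ and the empirical risk $\mathcal R_D$, it reads
$$\|f_{D,t}\|_F\le C_{\rm mul}\|g\|_F+C_{\rm add}\qquad\text{whenever }\mathcal R_D(g)=\mathcal R_D(f_{D,t}).\tag{1}$$
Every sufficiently rich family satisfying (1) obeys their oracle inequalities, which often give minimax rates.

The statistical part of this theory covers many more spaces than its results on iterative methods. Regularized empirical risk minimization (RERM) satisfies (1) in every space. For mirror descent, [11, Theorem 3] needs a mirror map that is strongly convex in the norm of $F$, and its examples are $L_p$-spaces with $1<p\le2$. This leaves out the Besov space $B^s_{1,1}$ and the $\ell_1$-spaces of boosting, for which [11] computes rates. We ask in which spaces a better mirror map can close the gap.

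The answer is that the unit ball of $F$ must be *online learnable*, although the algorithm only ever sees one fixed data set.

First, this condition is necessary. We assume no strong convexity, no relative smoothness and no descent property. Inequality (1) and richness already force it, even if the step sizes decay arbitrarily fast subject to having a divergent sum.

Second, the condition is sufficient, however slowly the online regret decays. For every $\varepsilon>0$ we construct one mirror descent that satisfies (1) with constants $2+\varepsilon$ and $\varepsilon$ for all convex 1-smooth losses.

Third, the obstruction has a statistical cost. On noisy decision stumps, the worst-case excess risk of every self-regularized mirror descent stays bounded away from zero, while RERM attains the rate $n^{-2/3}$.

Section 2 fixes notation. Section 3 states the characterization, gives examples and discusses earlier work. Section 4 presents the statistical lower bound, and Section 5 contains the proofs.

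## 2. Preliminaries

**Function spaces.** Throughout, $F$ is a reproducing kernel Banach space (RKBS) of bounded measurable functions on $X$, with closed unit ball $B_F$. After rescaling, $\|f\|_\infty\le\|f\|_F$. Let $E\subset F'$ be the linear span of the point evaluations $\delta_x$, with the dual norm $\|\cdot\|$. We say that $\mu\in E$ has *mass at most* $m$ if $\mu=\sum a_i\delta_{x_i}$ with $\sum|a_i|\le m$. Then $|\langle\mu,f\rangle|\le m\|f\|_\infty$.

**Losses and risks.** For a loss $L\ge0$ and a data set $D$ we write $\mathcal R_D(f)=\frac1n\sum_{i=1}^nL(x_i,y_i,f(x_i))$. The loss is *1-smooth* if its derivative $L'$ in the last argument is 1-Lipschitz. Let $\operatorname{clip}$ be the projection onto $[-1,1]$. We use two convex 1-smooth losses with labels in $\mathbb R$: the least squares loss, with $L'=z-y$, and Huber's loss, with $L'=\operatorname{clip}(z-y)$.

**Mirror descent.** We work with the dual formulation. A *potential* is a convex $\Psi:E\to\mathbb R$ such that for each $\mu\in E$ there is an $f[\mu]\in F$ with
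$$\tfrac{d}{ds}\Psi(\mu+s\nu)\big|_{s=0}=\langle\nu,f[\mu]\rangle,\qquad\nu\in E,$$
and such that $\Psi(0)=0$ and $f[0]=0$. By convexity,
$$0\le\Psi(\mu)\le\langle\mu,f[\mu]\rangle,$$
the maps $\mu\mapsto f[\mu](x)$ are continuous on finite-dimensional subspaces, and $u\mapsto f[\mu+u\delta_x](x)$ is non-decreasing. We put $\overline\Psi(\rho)=\sup_{\|\mu\|\le\rho}\Psi(\mu)$.

A *schedule* is a sequence $0=t_0<t_1<\dots\to\infty$, with steps $\eta_k=t_{k+1}-t_k$. Mirror descent for an objective $\mathcal R$ is given by $\mu_0=0$ and
$$\mu_t=\mu_{t_k}-(t-t_k)\nabla\mathcal R(f_{t_k}),\qquad f_t=f[\mu_t],\qquad t\in[t_k,t_{k+1}].$$
For $\mathcal R=\mathcal R_D$ we write $f_{D,t}$. Every mirror map $\psi$ in the sense of [11] gives a potential $\Psi=\psi^*$ with $f[\mu]=(\nabla\psi)^{-1}(\mu)$, and the path is then that of [11], parametrized by elapsed time.

A *step bound* is a non-increasing function $\bar\eta:[0,\infty)\to(0,\infty)$. A schedule is *$\bar\eta$-fine* if $\eta_k\le\bar\eta(t_k)$ for all $k$. Such schedules always exist. In [11, Theorem 3] the step bound is constant.

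**Self-regularization.** Following [11, Definition 1], a method is $(C_{\rm mul},C_{\rm add})$-*self-regularized* if, for all $D$, it satisfies (1) and the richness condition
$$\inf_t\mathcal R_D(f_{D,t})=\inf_{g\in F}\mathcal R_D(g).\tag{2}$$
The definition also requires measurability in $(D,t)$, continuity of $t\mapsto\mathcal R_D(f_{D,t})$, and a trivial predictor. Every mirror descent has the last two properties.

**Online learnability.** A *tree* of depth $J$ is a family of points $x_i=x_i(\sigma_1,\dots,\sigma_{i-1})\in X$, for $i\le J$ and $\sigma\in\{\pm1\}^J$. A class $\mathcal G$ of functions *$\alpha$-shatters* it if there are levels $s_i=s_i(\sigma_1,\dots,\sigma_{i-1})$ and functions $g_\sigma\in\mathcal G$ with $\sigma_i(g_\sigma(x_i)-s_i)\ge\alpha$ for all $i$ and $\sigma$. For uniformly random signs, let
$$V_J(\mathcal G)=\sup_{\text{trees}}\ \mathbb E\sup_{g\in\mathcal G}\sum_{i\le J}\sigma_ig(x_i).$$
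By [10, Theorem 10], the following are equivalent for a uniformly bounded class: sublinear regret is achievable in online prediction with the absolute loss; $V_J(\mathcal G)=o(J)$; for each $\alpha>0$ the $\alpha$-shattered trees have bounded depth. Such a class is called *online learnable*.

## 3. Self-Regularized Mirror Descent: Characterization and Examples

The following theorem is our main result.

**Theorem 1.** *Let $F$ be separable and let $B_F$ be closed in the topology of pointwise convergence on $\mathbb R^X$. Then the following are equivalent.*

*a) $B_F$ is online learnable.*

*b) For every $\varepsilon>0$ there are a potential and a step bound $\bar\eta$ such that mirror descent is $(2+\varepsilon,\varepsilon)$-self-regularized for every convex 1-smooth loss and every $\bar\eta$-fine schedule.*

*c) There are a potential, a step bound $\bar\eta$ and constants such that mirror descent for the least squares loss is self-regularized, with these constants, for every $\bar\eta$-fine schedule.*

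*d) There are a potential and a single schedule with bounded steps such that mirror descent for Huber's loss is self-regularized.*

*The implications c) ⇒ a) and d) ⇒ a) use only (1) and (2), and they hold for every RKBS of bounded functions.*

An $M$-smooth loss $L$ is covered by applying b) to $L/M$.

The idea behind necessity is as follows. Conditions (1) and (2) force $\Psi$ to grow at comparable speed in all directions. A deep shattered tree then produces a point $\mu^*$ at which $f[\mu](x)$ changes by a fixed amount across an arbitrarily narrow gap in the direction $\delta_x$. We build a data set on which mirror descent drifts towards $\mu^*$ and must pass through this gap to satisfy (1). Since $\Psi$ is arbitrary, it might steer the iterates exactly through the gap. The last step shows that it cannot do so for all nearby problems.

The first two examples lie beyond those of [11].

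**Example 2 (Compact embeddings).** If $B_F$ is totally bounded in the supremum norm, it is online learnable, because an $\alpha$-shattered tree of depth $J$ yields $2^J$ functions at mutual distance at least $2\alpha$. In particular, b) holds for the periodic Besov spaces $B^s_{p,q}$ with $p\in[1,\infty]$, $q\in[1,\infty)$ and $s>d/p$, normed by wavelet coefficients. These include the non-reflexive space $B^s_{1,1}$.

**Example 3 ($\ell_p$-dictionaries).** Let $F$ be isometric to $\ell_p$ with $1<p<\infty$, and let $p'$ be the conjugate exponent. Then $B_F$ is weakly compact, hence pointwise closed, and $V_J(B_F)=O(J^{1/\min\{2,p'\}})$ by [9]. So the restriction $p\le2$ in [11, Example 6] can be removed if the steps may decay and $C_{\rm add}$ may be positive.

**Example 4 (Boosting spaces).** Let $F$ be the $\ell_1$-span of a countable class of $\pm1$-valued functions, the space behind regularized boosting [4]. If the class has infinite Littlestone dimension, then c) and d) fail. This applies to the stumps
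$$h_a=2\cdot\mathbf 1_{(a,\infty)}-1,\qquad a\in\mathbb Q,$$
on $[0,1]$, which shatter every binary search tree. It therefore applies to decision trees and threshold units as well. Reflexivity does not help: c) and d) also fail for the $\ell_2$-sum of the stump spaces over the sets $\{1,\dots,m\}$, $m\ge1$.

We now compare Theorem 1 with earlier work. Srebro, Sridharan and Tewari [13], building on Pisier [9], show that *online* mirror descent with a suitable potential is nearly optimal whenever the optimal regret decays polynomially. In their setting the necessity of online learnability is immediate, since an adversary chooses the gradients. Here all gradients come from one smooth objective.

Wegel, Kur and Rebeschini [14] construct potentials for early stopping over any convex body in $\mathbb R^d$, where a) always holds. Their discrete-time analysis, like those in [5, 6, 8, 11], rests on strong convexity of the mirror map. Our estimate (14) below has the form of the basic inequality in [8], but needs neither strong convexity nor relative smoothness. The renorming it uses is essentially due to Beauzamy [2].

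We know of no earlier lower bound for (1) that covers all mirror maps. It is not an oracle complexity bound: relaxed greedy methods minimize smooth risks over $B_F$ at rate $1/k$ in every such space [15]. In spirit it is closest to the theorem that private learning implies finite Littlestone dimension [1].

Three remarks delimit the result. First, potentials and steps may not depend on the data, as in [11]. Second, we do not determine the largest possible step bound, and in particular not the spaces in which it can be constant. Third, unbounded labels cannot be dropped from c). For labels in $[-1,1]$, gradient descent in $\ell_2$ with steps at most 1 keeps $\|f_{D,t}\|_\infty\le1$. It thus satisfies (1) and (2) in $c_0$, whose ball is not online learnable.

## 4. Statistical analysis: A lower bound

Under condition a), the method in b) inherits the oracle inequalities and rates of [11, Theorems 8 and 9] whenever the learning problem meets their assumptions. If a) fails, one could still try to run mirror descent in a different space. For stumps, no choice of space helps.

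**Theorem 5.** *Let $G$ be any RKBS of bounded functions on $[0,1]$. Consider a least squares mirror descent that satisfies (1) and (2) in $G$, with fixed constants, for all $\bar\eta$-fine schedules. Then there is a $c>0$ such that for every sufficiently large $n$ there is a distribution $\mathrm P$ on $[0,1]\times\{\pm1\}$ with the following properties. Its regression function is $f^*=h_a/2$ for some $a$, and with probability at least $1/2$ over $D\sim\mathrm P^n$,*
$$\|\operatorname{clip}(f_{D,t})-f^*\|^2_{L_2(\mathrm P_X)}\ge c$$
*for every $\bar\eta$-fine schedule and every $t$ with $\mathcal R_D(f_{D,t})\le\mathcal R_D(0)$.*

The bound covers stopping rules that know $\mathrm P$, provided that the selected predictor fits the data at least as well as the zero function. In contrast, [11, Theorem 9] with $\beta=\vartheta=1$ and $\gamma=1/2$ gives the rate $n^{-2/3}$ for RERM in the stump space.

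Part of the proof resembles lower bounds for large-margin embeddings [3]: each fixed ball of $G$ misses some stump. The remaining part shows that the method can leave this ball only by fitting noise elsewhere.

## 5. Proofs

### 5.1. Proofs for Section 3 – Preparations

In this subsection and the next we assume c) or d), and abbreviate $C=C_{\rm mul}$ and $C'=C_{\rm add}$. In case c), a partition of $[0,T]$ is *allowed* if its steps are at most $\min\{1,\bar\eta(T)\}$. In case d), the only allowed partition is the given schedule, cut off at $T$. Let $\eta^*\ge1$ bound all allowed steps.

We will run mirror descent on objectives
$$\mathcal R(f)=\ell(f(x))-\langle\nu,f\rangle,\qquad\ell(0)=0,\quad\ell'(z)=w(z-v)+Q(z).\tag{3}$$
Here $|v|\le2$, $Q$ is a polynomial, and $\nu=\sum a_i\delta_{x_i}$ with $\sum|a_i|\le1/4$. Let $Z$ consist of $x$ and the $x_i$. Given $A$, let $\mathcal Q_{k,r}$ be the set of polynomials of degree less than $k$ with $|Q|,|Q'|\le r$ on $[-A,A]$. The first lemma transfers (1) to these objectives.

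**Lemma 6.** *Let $A\ge1$, $k\ge1$ and $0<w\le1/(8(A+1))$. There is an $r>0$ such that the following holds for all objectives (3) with $Q=0$ in case c), and with $Q\in\mathcal Q_{k,r}$ in case d). It also holds for $w=0$ and $Q=0$.*

*Suppose that mirror descent along an allowed partition of $[0,T]$ satisfies $|f_t|<A$ on $Z$ for all $t\le T$. If $\mathcal R(g_1)<\mathcal R(f_t)<\mathcal R(g_2)$ for some $t\le T$ and $\|g_1\|_F,\|g_2\|_F\le b\le A$, then*
$$|\langle\mu,f_t\rangle|\le(Cb+C')\|\mu\|,\qquad\mu\in E.$$

*Proof.* We first find data sets $D_n$ with inputs in $Z$ and numbers $c_n\in(0,1]$ such that
$$\mathcal R_n=c_n\bigl(\mathcal R_{D_n}-\mathcal R_{D_n}(0)\bigr)\longrightarrow\mathcal R$$
in $C^1([-A,A]^Z)$, with objectives viewed as functions of the values on $Z$.

In case c), take $c_n=\max\{w,1/n\}$. Write $\nu+wv\delta_x=\sum_{z\in Z}a'_z\delta_z$. Let $D_n$ contain each pair $(z,na'_z/c_n)$ once, and fill it up to size $n$ with copies of $(x,0)$.

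In case d), take $c_n=1$. The map $P\mapsto\int_{z-1}^{z+1}P(y)\,dy$ is a linear bijection on polynomials of degree less than $k$. Let $P$ be the preimage of $w+Q'$. Differentiation shows that
$$\int_{-A-1}^{A+1}\operatorname{clip}(z-y)P(y)\,dy=wz+Q(z)+\kappa,\qquad|z|\le A,$$
for a constant $\kappa$. For $Q=0$ we have $P=w/2$ and $\kappa=0$. So for small $r$ we have $0\le P\le w$ on $[-A-1,A+1]$ and $|\kappa|\le1/4$. Place labels at $x$ with density $P$, which uses weight at most $1/4$.

The labels $\pm(A+1)$ have loss derivative $\mp1$ on $[-A,A]$. Using them with total weight at most $3/4$, we produce the linear term $-\langle\nu+(wv+\kappa)\delta_x,f\rangle$. Split the remaining weight equally between $(x,A+1)$ and $(x,-A-1)$. The resulting probability measure is a weak limit of empirical measures with inputs in $Z$. As clip is bounded and Lipschitz, these give the required $D_n$.

Mirror descent for $\mathcal R_n$ is mirror descent for $\mathcal R_{D_n}$ with steps multiplied by $c_n$. In case c) these steps extend to a fine schedule, so (1) applies in both cases. By induction over the finitely many steps, the dual iterates converge in the span of $\{\delta_z:z\in Z\}$. Hence the predictors $f^n_t$ converge pointwise to $f_t$.

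For large $n$ we thus have $\mathcal R_n(g_1)<\mathcal R_n(f_t^n)<\mathcal R_n(g_2)$. Some point of the segment $[g_1,g_2]$ then has the same risk as $f^n_t$, and (1) gives $\|f_t^n\|_F\le Cb+C'$. Let $n\to\infty$. ∎

**Lemma 7.** *If $F\ne\{0\}$, then $\overline\Psi(\rho)<\infty$ for all $\rho$, and $\Psi(\mu)/\|\mu\|\to\infty$ as $\|\mu\|\to\infty$.*

*Proof.* Fix $\mu\ne0$. For large $T$, the objective $-\langle\mu,\cdot\rangle/T$ has the form (3), and its path is $\mu_t=t\mu/T$. If $b>\langle\mu,f[\mu]\rangle/\|\mu\|$, there is a $g_1\in bB_F$ with $\langle\mu,g_1\rangle>\langle\mu,f[\mu]\rangle\ge0$. Lemma 6 with $g_2=-g_1$ and large $A$ yields
$$|\langle\nu,f[\mu]\rangle|\le\|\nu\|\Bigl(C\frac{\langle\mu,f[\mu]\rangle}{\|\mu\|}+C'\Bigr),\qquad\nu\in E.\tag{4}$$

Let $e,e'\in E$ be unit vectors with $\|e+e'\|\ge1$, and put $\gamma(s)=(1-s)e+se'$. For $s\le1/2$, the triangle inequality and the identity $\gamma(s)=(1-s)(e+e')-(1-2s)e'$ give $\|\gamma(s)\|\ge\max\{1-2s,s\}$. By symmetry, $\|\gamma\|\ge1/3$ on $[0,1]$.

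Put $\Lambda=\exp(6C)$ and $\mu(s)=\rho\Lambda^s\gamma(s)$. Then $\mu'=6C\mu+\nu$ with $\|\nu\|\le2\rho\Lambda^s\le6\|\mu\|$. By (4), the derivative of $\Psi(\mu(s))$ is at least $-2C'\Lambda\rho$. Hence
$$\Psi(\Lambda\rho e')\ge\Psi(\rho e)-2C'\Lambda\rho.\tag{5}$$

Choose $x_0$ with $\delta_{x_0}\ne0$ and put $e_0=\delta_{x_0}/\|\delta_{x_0}\|$. Condition (2) for the one-point data sets $(x_0,y)$ shows that $f[ue_0](x_0)$ comes arbitrarily close to every $y\in\mathbb R$. Therefore $\Psi(ue_0)/|u|\to\infty$ as $|u|\to\infty$. Every unit vector $e$ satisfies $\|e+e_0\|\ge1$ or $\|e-e_0\|\ge1$. Applying (5) to $e$ and $\pm e_0$, in both orders, gives both claims. ∎

The next lemma locates the narrow gap. Its first step is the Ramsey property of trees that is also used in [1].

**Lemma 8.** *Suppose that $B_F$ $\alpha$-shatters trees of every depth. For every $\rho>0$ there is an $m$ such that for every $\epsilon\in(0,1]$ there are $x\in X$, $s\in\mathbb R$, $g^*\in B_F$ and $\mu^*\in E$ of mass at most $m$ with*
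$$|g^*(x)|\ge\max\{|s|,\alpha\},\qquad\operatorname{dist}(\mu^*,\mathbb R\delta_x)\ge\rho,$$
$$f[\mu^*-\epsilon\delta_x](x)<s-\alpha/2,\qquad f[\mu^*+\epsilon\delta_x](x)>s+\alpha/2.\tag{6}$$

*Proof.* Let $d(X',\mathcal G)$ be the supremum of the depths of trees in $X'$ that $\mathcal G$ $\alpha$-shatters. We claim that
$$d(X_1\cup X_2,\mathcal G)\le d(X_1,\mathcal G)+d(X_2,\mathcal G).$$
Argue by induction on the depth $J$ of a shattered tree, whose root $x$ lies in $X_1$, say, and has level $s$. Let $\mathcal G_\pm=\{g\in\mathcal G:\pm(g(x)-s)\ge\alpha\}$. For the sign with the smaller $d(X_1,\mathcal G_\pm)$ we have $d(X_1,\mathcal G)\ge1+d(X_1,\mathcal G_\pm)$. The induction hypothesis gives $d(X_1,\mathcal G_\pm)+d(X_2,\mathcal G_\pm)\ge J-1$, and the claim follows.

By Lemma 7, choose $\rho_1>1$ such that
$$\Psi(\mu)>\overline\Psi(\rho)+\rho+\|\mu\|\qquad\text{whenever }\|\mu\|\ge\rho_1-1.\tag{7}$$
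By the packing argument in Example 2, $F$ is infinite-dimensional. Fix a plane $F_2\subset F$ and a $c>0$ with $\|g\|_\infty>c\|g\|_F$ on $F_2\setminus\{0\}$. Put $\rho_2=2\rho_1/c$, and choose $H$ with $\rho_1H\ge\rho_1+\rho_2+\overline\Psi(\rho_2)$.

Take a finite $\alpha$-net of the sphere of radius $H$ in $F_2$. For each $x$, some element of this sphere vanishes at $x$. So the sets $\{|g_0|\le\alpha\}$, with $g_0$ in the net, cover $X$. By the claim, one of them contains shattered trees of every depth, and we fix this $g_0$. The class $g_0+B_F$ shatters the same trees, with each level $s'$ replaced by $s=s'+g_0(x)$. At every node, some $g^*\in B_F$ has $|g^*(x)|\ge|s'|+\alpha\ge\max\{|s|,\alpha\}$.

For $g\in g_0+B_F$ put $\Gamma(\mu,g)=\langle\mu,g\rangle-\Psi(\mu)$. By Lemma 7, $\Gamma$ is bounded above by some $K$. Choose $x_0$ with $|g_0(x_0)|\ge cH$, and start at $\mu=\rho_2\operatorname{sign}(g_0(x_0))\delta_{x_0}$. There,
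$$\Gamma(\mu,g)\ge2\rho_1H-\rho_2-\overline\Psi(\rho_2)\ge\rho_1(H+1).$$

Now descend a shattered tree of depth greater than $2K/(\epsilon\alpha)+1$. At a node $(x,s)$ proceed as follows.

- If $f[\mu+\epsilon\delta_x](x)\le s+\alpha/2$, replace $\mu$ by $\mu+\epsilon\delta_x$ and follow the branch $+1$.
- Otherwise, if $f[\mu-\epsilon\delta_x](x)\ge s-\alpha/2$, replace $\mu$ by $\mu-\epsilon\delta_x$ and follow the branch $-1$.
- Otherwise stop.

By convexity, the first move increases $\Psi$ by at most $\epsilon(s+\alpha/2)$, while the functions attached to leaves of the chosen branch satisfy $g(x)\ge s+\alpha$. For these functions $\Gamma$ grows by at least $\epsilon\alpha/2$. The second move is symmetric. So we stop after at most $2K/(\epsilon\alpha)$ moves, at a point $\mu^*$ satisfying (6). Its mass is at most $m=\rho_2+2K/\alpha$. Since $\Gamma(\mu^*,g)\ge\rho_1(H+1)$ for some $g$ of norm at most $H+1$, we also have $\|\mu^*\|\ge\rho_1$.

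Finally, by (6) there is a $\mu'\in\mu^*+[-\epsilon,\epsilon]\delta_x$ with $f[\mu'](x)=s$. If $\|\mu'-u\delta_x\|\le\rho$ for some $u$, then convexity and $|s|\le\|\delta_x\|$ give
$$\Psi(\mu')\le\Psi(\mu'-u\delta_x)+us\le\overline\Psi(\rho)+\rho+\|\mu'\|.$$
This contradicts (7). ∎

For Huber's loss we need a resisting oracle in the style of [7].

**Lemma 9.** *Let $k\ge1$, $A,r>0$, and let $W\subset(0,\infty)^k$ be finite. There is an $\epsilon>0$ with the following property. Let $q$ be 1-Lipschitz. Suppose that each $Q\in\mathcal Q_{k,r}$ is assigned points $z_1,\dots,z_k\in[-A,A]$, where $z_j$ depends only on $Q(z_1),\dots,Q(z_{j-1})$. Then some $Q\in\mathcal Q_{k,r}$ satisfies*
$$\Bigl|\sum_j\xi_j(q+Q)(z_j)\Bigr|>\epsilon\qquad\text{for all }\xi\in W.$$

*Proof.* We use the following observation. If $|W|$ affine functions on $[-c_0,c_0]$ have slopes of modulus at least $\kappa$, then at some point all of them exceed $\kappa c_0/(2|W|)$ in modulus. Indeed, the exceptional set has length at most $c_0$. For $k=1$, apply this to constant $Q$.

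Let $k>1$. Let $W'$ consist of the vectors obtained from some $\xi\in W$ by deleting $\xi_k$ and adding it to an earlier coordinate. The induction hypothesis for $(k-1,A,r/2,W')$ gives a number $\epsilon'$ and a polynomial $Q_0$. Let $z_1,\dots,z_k$ be the points assigned to $Q_0$, and put $\delta=\epsilon'/(2(1+r)\max_W\xi_k)$.

If $|z_k-z_i|\le\delta$ for some $i<k$, then $Q_0$ works with $\epsilon'/2$. Otherwise consider
$$Q=Q_0+c\prod_{i<k}(\,\cdot-z_i).$$
It lies in $\mathcal Q_{k,r}$ for $|c|\le c_0(k,A,r)$ and is assigned the same points as $Q_0$. Each sum is affine in $c$, with slope of modulus at least $\delta^{k-1}\min_W\xi_k$. The observation finishes the proof. ∎

### 5.2. Proofs for Section 3 – Necessity

*Proof of c) ⇒ a) and d) ⇒ a).* Suppose that $B_F$ $\alpha$-shatters trees of every depth. Then $\alpha\le1$. Put $\beta=\alpha/4$.

**Constants.** By Lemma 7, choose $\rho$ such that
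$$\Psi(\mu)>(2C+C')\|\mu\|\qquad\text{whenever }\|\mu\|\ge\rho/2,\tag{8}$$
and take $m$ from Lemma 8. Convexity gives $u\,f[\mu+u\delta_x](x)\ge\Psi(\mu+u\delta_x)-\Psi(\mu)$. By Lemma 7 there is therefore a $U>0$ with
$$\operatorname{sign}(u)\,f[\mu+u\delta_x](x)\ge3\qquad\text{if }\|\mu\|\le m,\ \|\delta_x\|\ge\alpha,\ |u|\ge U.\tag{9}$$
Convexity also gives $\|f[\mu]\|_\infty\le\overline\Psi(\|\mu\|+1)$. Put
$$A=\overline\Psi(m+U+2)+3,\qquad w_0=\frac1{8\eta^*(A+3)},$$
and fix
$$T\ge\max\Bigl\{\frac{12mA}{w_0\beta^2},\ 2\eta^*+\frac{32(U+2)}{w_0\beta}\Bigr\}.$$
In case d) we take $T=t_k$ for some $k$.

Below we specify an $\epsilon\in(0,1]$ that depends only on these constants and on the given schedule or step bound. Take $x,s,g^*,\mu^*$ from Lemma 8 for this $\epsilon$, and choose $v\in\{s-\beta,s+\beta\}$ with $|v|\ge\beta$. Note that $|v|\le5/4$. We consider the objectives (3) with
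$$\nu=\mu^*/T,\qquad w\in[w_0/2,w_0],\qquad|Q|\le w_0\beta/16\ \text{ on }[-A,A].$$
Along any allowed partition the path has the form
$$\mu_t=\tfrac tT\mu^*+u_t\delta_x,\qquad u_t=u_{t_j}-(t-t_j)\ell'(z_{t_j})\ \text{ on }[t_j,t_{j+1}],\qquad z_t=f_t(x).$$

**A priori bounds.** We claim that $|u_t|\le U+1$, and hence $\|f_t\|_\infty<A$, on $[0,T]$. If this holds at a grid point, the next step changes $u$ by at most $\eta^*w_0(A+3)\le1$. If moreover $|u|>U$ there, then (9) shows that the step points towards zero. The claim follows by induction.

If $|z-v|\ge\beta/2$ and $|z|\le A$, then $\ell'(z)$ has the sign of $z-v$ and modulus at least $w_0\beta/8$. Since $(T/2-\eta^*)w_0\beta/8>2U+2$, the bound on $u_t$ implies:

(∗) The values of $z$ at the grid points in $[T/2,T)$ cannot all be at least $v+\beta/2$, and cannot all be at most $v-\beta/2$.

**Missing the gap in case d).** Take $w=w_0$, and let $r\le w_0\beta/16$ be small enough for Lemma 6. We have $u_T=-\sum_{j<k}\eta_j\ell'(z_{t_j})$, and each $z_{t_j}$ is determined by the values of $Q$ at the earlier points. Take $\epsilon$ from Lemma 9 with $W=\{(\eta_0,\dots,\eta_{k-1})\}$. With $q(z)=w(z-v)$, it gives a $Q\in\mathcal Q_{k,r}$ for which $|u_T|>\epsilon$.

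**Missing the gap in case c).** Here $Q=0$. Choose $k$ so that $\eta=T/k$ satisfies $2\eta\le\min\{1,\bar\eta(T)\}$. On the uniform partition, step $j$ applies the continuous map
$$G_j(u)=u-\eta w\bigl(f[\tfrac jk\mu^*+u\delta_x](x)-v\bigr).$$
Define
$$y_0=\frac{\eta w_0\beta}{4k},\qquad\theta_i=\frac{y_i}{64k^2(U+1)},\qquad y_{i+1}=\frac{\theta_iy_i}2,\qquad\epsilon=\frac{y_k}3.$$

Let $i,j<k$, and let $u<u'$ be neighbours in $\frac{y_i}2\mathbb Z\cap[-U-1,U+1]$. Then $G_j(u')-G_j(u)=\frac{y_i}2(1-w\kappa)$, where $\kappa$ does not depend on $w$. If $|1-w\kappa|<\theta_i$ for some $w\in[w_0/2,w_0]$, then $\kappa\ge1/(2w_0)$. So the set of such $w$ has length at most $4\theta_iw_0$.

For each $i,j$ there are at most $4(U+1)/y_i$ pairs of neighbours. All exceptional sets together therefore have length at most $w_0/4$, and we fix $w$ outside them. For every $i<k$, each $G_j$ then maps every closed subinterval of $[-U-1,U+1]$ of length at least $y_i$ onto an interval of length at least $y_{i+1}$.

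Run mirror descent on the uniform partition. We have $z_0=0$. By (∗) and $|v|\ge\beta$, some grid point before $T$ has $|z|\ge\beta/2$. Hence $|z_{t_{j+1}}-z_{t_j}|\ge\beta/(2k)$ for some $j\le k-2$.

Slide the grid point $t_{j+1}$ until it merges with $t_{j+2}$. All these partitions are allowed. The value $u_{t_{j+2}}$ varies continuously, and its first and last values differ by $\eta w|z_{t_{j+1}}-z_{t_j}|\ge y_0$. After the remaining steps, the values of $u_T$ cover an interval of length at least $y_k$. So $|u_T|>\epsilon$ for some allowed partition.

**The contradiction.** In both cases $|u_T|>\epsilon$. By (6) and monotonicity, $|z_T-s|>2\beta$, so $|z_T-v|>\beta$. By (∗) and continuity, $|z_t-v|<\beta/2$ somewhere in $[T/2,T]$. Hence there is a $t\in[T/2,T]$ with $|z_t-v|=\beta$.

Let $g_1,g_2$ be the multiples of $g^*$ with $g_1(x)=v$ and $g_2(x)=v+2\beta$. Their norms are at most 2. Since $|Q|\le w\beta/8$,
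$$\tfrac38w\beta^2\le\ell(z_t)-\ell(v)\le\tfrac58w\beta^2,\qquad\ell(v+2\beta)-\ell(v)\ge\tfrac74w\beta^2.$$
On $f_t$, $g_1$ and $g_2$, the values of the linear term in (3) differ by at most $2mA/T\le w\beta^2/3$. Thus $\mathcal R(g_1)<\mathcal R(f_t)<\mathcal R(g_2)$, and Lemma 6 gives
$$\Psi(\mu_t)\le\langle\mu_t,f_t\rangle\le(2C+C')\|\mu_t\|.$$
But $\|\mu_t\|\ge\frac tT\operatorname{dist}(\mu^*,\mathbb R\delta_x)\ge\rho/2$. This contradicts (8). ∎

### 5.3. Proofs for Section 3 – Sufficiency

Clearly b) implies c) and d), so it remains to prove a) ⇒ b). Assume a) and fix $\varepsilon\in(0,1]$. The ball $B_F$ is pointwise compact, and the norm is pointwise lower semicontinuous.

The first lemma is a variant of Beauzamy's theorem [2]. Since we need to preserve pointwise compactness, we include a proof by the martingale method of [9, 13].

**Lemma 10.** *There is a norm $N$ with $\|\cdot\|_F\le N\le(1+\varepsilon)\|\cdot\|_F$ and pointwise compact unit ball, and a non-decreasing $\omega:(0,\infty)\to(0,1/2]$, such that*
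$$N\bigl(\tfrac{f+g}2\bigr)\le1-\omega(\|f-g\|_\infty)\qquad\text{for all }f\ne g\text{ with }N(f),N(g)\le1.$$

*Proof.* For $j\ge1$, the number $K_j=\sup_{J\ge0}(V_J(B_F)-J/j)$ is finite. Define
$$\Phi_j(\mu)=\sup_{J\ge0}\ \sup_{\text{trees}}\Bigl(\mathbb E\Bigl\|\mu+\sum_{i\le J}\sigma_i\delta_{x_i}\Bigr\|-\frac Jj\Bigr).$$
This function is even, and $\|\mu\|\le\Phi_j(\mu)\le\|\mu\|+K_j$. Joining two trees under a root $x$ shows that
$$\tfrac12\bigl(\Phi_j(\mu+\delta_x)+\Phi_j(\mu-\delta_x)\bigr)\le\Phi_j(\mu)+1/j.$$

On $B_F$, the conjugate $\phi_j(f)=\sup_{\mu\in E}(\langle\mu,f\rangle-\Phi_j(\mu))$ is convex, even and pointwise lower semicontinuous, with values in $[-K_j,0]$. Testing $\phi_j(f)$ with $\mu\pm\delta_x$ and $\phi_j(g)$ with $\mu\mp\delta_x$ gives
$$\tfrac12\bigl(\phi_j(f)+\phi_j(g)\bigr)-\phi_j\bigl(\tfrac{f+g}2\bigr)\ge\tfrac12\|f-g\|_\infty-1/j.$$
So $\phi=\sum_j2^{-j}(\phi_j-\phi_j(0))/(K_j+1)$ maps $B_F$ into $[0,1]$, vanishes at 0, and has midpoint gap at least $\gamma(\|f-g\|_\infty)$, where
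$$\gamma(a)=\sum_j2^{-j}\frac{(a/2-1/j)_+}{K_j+1}>0.$$

Let $N$ be the gauge of the pointwise compact, convex and symmetric set
$$B=\{f\in B_F:\|f\|_F+\varepsilon\phi(f/2)\le1\}.$$
The bounds on $N$ follow from $\phi(f/2)\le\|f\|_F$.

Let $h$ be the midpoint of $f,g\in B$, and put $a=\|f-g\|_\infty$ and $s=\varepsilon\gamma(a/2)/2$. Then $\|h\|_F+\varepsilon\phi(h/2)\le1-2s$. By convexity,
$$\phi((1+s)h/2)\le(1-s)\phi(h/2)+s\phi(h)\le\phi(h/2)+s.$$
Hence $(1+s)h\in B$ and $N(h)\le1-s/2$. Take $\omega(a)=\min\{1/2,\varepsilon\gamma(a/2)/4\}$. ∎

We now define, with $\lambda=\omega^2$,
$$\Theta(y)=\int_0^y\frac{ds}{\lambda(1/(4s))},\qquad\psi(f)=\Theta(N(f)^2),\qquad\Psi(\mu)=\sup_{f\in F}\bigl(\langle\mu,f\rangle-\psi(f)\bigr),$$
and put $\Delta(g,\mu)=\psi(g)+\Psi(\mu)-\langle\mu,g\rangle\ge0$. The function $\Theta$ is convex, with slopes at least 4.

**Lemma 11.** *$\Psi$ is a potential, and $f[\mu]$ is the unique maximizer in its definition. Moreover,*
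$$\Delta(g,\mu)\ge2a^2\lambda(a^2)\qquad\text{if }a=\|g-f[\mu]\|_\infty>0,\tag{10}$$
$$N(f[\mu])\le2N(g)+\varepsilon\qquad\text{if }\Delta(g,\mu)\le\psi(g)+\varepsilon^2.\tag{11}$$

*Proof.* Let $f\ne g$ have midpoint $h$, and let $r=N(f)\ge N(g)$. Put
$$a=\|f-g\|_\infty\le2r,\qquad y=\tfrac12\bigl(N(f)^2+N(g)^2\bigr)\ge r^2/2.$$
If $N(h)\le r/2$, then $y-N(h)^2\ge r^2/4$. Otherwise $N(g)\ge2N(h)-r>0$, which gives $y-N(h)^2\ge(r-N(h))^2$. By Lemma 10, both cases yield $N(h)^2\le y-r^2\lambda(a/r)$. The right-hand side is at least $r^2/4$. Convexity of $\Theta$ thus gives
$$\tfrac12\bigl(\psi(f)+\psi(g)\bigr)-\psi(h)\ge r^2\frac{\lambda(a/r)}{\lambda(r^{-2})}\ge a^2\lambda(a^2).$$
For the last inequality, the middle term is at least $r^2$ if $ar\ge1$, and at least $4r^2\lambda(a^2)$ if $ar<1$.

A maximizer $f[\mu]$ exists by pointwise compactness and $\psi\ge4N^2$. Comparing its value with the value at the midpoint of $f[\mu]$ and $g$ gives (10), and hence uniqueness. The identity
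$$\Delta(f[\nu],\mu)+\Delta(f[\mu],\nu)=\langle\mu-\nu,f[\mu]-f[\nu]\rangle$$
and (10) show that $\|f[\mu+s\nu]-f[\mu]\|_\infty\to0$ as $s\to0$. Since $f[\mu]$ is a subgradient of $\Psi$ at $\mu$, it follows that $\Psi$ is a potential.

For (11), let $f=f[\mu]$ and assume $N(f)>2N(g)$. For $s\in(0,1)$ we have $\psi(sf)\le s^2\psi(f)$. Comparing $f$ with $sf$ and letting $s\to1$ gives $\langle\mu,f\rangle\ge2\psi(f)$. Therefore
$$\Psi(\mu)\ge\tfrac12\langle\mu,f\rangle\ge4N(f)^2.$$
Since $f$ maximizes $\langle\mu,\cdot\rangle$ on its $N$-sphere, the hypothesis of (11) gives
$$\Psi(\mu)\le\langle\mu,g\rangle+\varepsilon^2\le2\Psi(\mu)\frac{N(g)}{N(f)}+\varepsilon^2.$$
Together these yield $4N(f)(N(f)-2N(g))\le\varepsilon^2$, which implies (11). ∎

Since $\lambda$ may vanish arbitrarily fast at zero, the risk need not decrease in every step. We control its increase on two time scales. The use of earlier iterates as comparators is familiar from last-iterate analyses such as [12].

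*Proof of a) ⇒ b).* For integers $m\ge0$ put $e_m=2^{-m}\varepsilon^2/36$, and define
$$\bar\eta(t)=\lambda\bigl(e_m\lambda(e_m)/2\bigr)\le1/4,\qquad t\in[m,m+1).$$
Fix a convex 1-smooth loss, a data set and a fine schedule. Inserting a time $t$ as a grid point does not change the path up to $t$, so it suffices to consider grid points. Write $\mu_i$, $f_i$ and $r_i=\mathcal R_D(f_i)$ for the values at $t_i$.

Convexity and smoothness give
$$r_j-\mathcal R_D(g)\le\langle\nabla\mathcal R_D(f_l),f_j-g\rangle+\tfrac12\|f_j-f_l\|_\infty^2.$$
Multiply by $\eta_l$, sum over $i\le l<j$, and use
$$\langle\mu_i-\mu_j,f_j-g\rangle=\Delta(g,\mu_i)-\Delta(g,\mu_j)-\Delta(f_j,\mu_i).$$
This yields
$$(t_j-t_i)(r_j-\mathcal R_D(g))+\Delta(g,\mu_j)\le\Delta(g,\mu_i)-\Delta(f_j,\mu_i)+\tfrac12\sum_{l=i}^{j-1}\eta_l\|f_j-f_l\|_\infty^2.\tag{12}$$
Let $e>0$. For $j=i+1$, distinguish whether $\|f_{i+1}-f_i\|_\infty^2\ge e$ and use (10). We obtain
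$$\eta_i\bigl(r_{i+1}-\mathcal R_D(g)-e\bigr)+\Delta(g,\mu_{i+1})\le\Delta(g,\mu_i)\qquad\text{if }\eta_i\le\lambda(e).\tag{13}$$

**Short intervals.** If $0\le t_j-t_i\le\lambda(e)$, then $r_j\le r_i+2e$. We prove this by induction on $j-i$.

If $\|f_l-f_i\|^2_\infty<e$ for all $l\in[i,j]$, apply (12) with $g=f_i$. Otherwise let $l>i$ be the first index with $a^2=\|f_l-f_i\|_\infty^2\ge e$. All iterates between $i$ and $l$ are within $2a$ of $f_l$. By (10), the right-hand side of (12) for the pair $(i,l)$ and $g=f_i$ is at most $-2a^2\lambda(e)+2a^2\lambda(e)=0$. So $r_l\le r_i$, and the induction hypothesis applies to $(l,j)$.

**Long intervals.** Put $e'=e\lambda(e)/2$. If all steps between $t_i$ and $t_j$ are at most $\lambda(e')$, then
$$r_j\le r_i+e(2+t_j-t_i).$$
To see this, let $l\in[i,j]$ minimize $r_l-et_l$. Sum (13), with $e'$ and $g=f_l$, over the steps from $l$ to $j$. This gives
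$$e'(t_j-t_l)\ge\sum_{p=l}^{j-1}\eta_p(r_{p+1}-r_l)\ge e\sum_{p=l}^{j-1}\eta_p(t_{p+1}-t_l)\ge\tfrac e2(t_j-t_l)^2.$$
Hence $t_j-t_l\le\lambda(e)$. The bound for short intervals now gives $r_j\le r_l+2e\le r_i+e(t_l-t_i)+2e$.

**Conclusion.** The steps starting in $[m,m+1)$ have total length at most 2. Across any consecutive run of them, the risk therefore increases by at most $4e_m$. So if $t_i\in[m,m+1)$ and $k>i$, then $r_k\le r_{i+1}+8e_m$. Insert this into (13) with $e=e_m$ and sum over $i<k$. Since $\sum_m18e_m=\varepsilon^2$, we obtain
$$t\bigl(\mathcal R_D(f_{D,t})-\mathcal R_D(g)\bigr)+\Delta(g,\mu_t)\le\psi(g)+\varepsilon^2,\qquad t\ge0,\ g\in F.\tag{14}$$
Letting $t\to\infty$ gives (2). If $\mathcal R_D(g)\le\mathcal R_D(f_{D,t})$, then (14) and (11) give
$$\|f_{D,t}\|_F\le2(1+\varepsilon)\|g\|_F+\varepsilon.$$
Replacing $\varepsilon$ by $\varepsilon/2$ gives the stated constants.

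It remains to check measurability. As $F$ is separable and $\psi$ is continuous, $\Psi(\sum a_i\delta_{x_i})$ is a countable supremum of measurable functions of the $(a_i,x_i)$. The values $f[\mu](x)$ are limits of its difference quotients. By induction over the steps, $(D,t,x)\mapsto f_{D,t}(x)$ is measurable. This suffices, because point evaluations generate the Borel $\sigma$-algebra of a separable RKBS [11, Supplement C]. ∎

### 5.4. Proofs for Section 4 – Theorem 5

*Proof of Theorem 5.* First suppose that the evaluations $\delta_x$, $x<1/2$, span a finite-dimensional space. Then all of $G$ satisfies a non-trivial linear relation on some finite set. Stumps span all functions on this set, so some $f^*=h_a/2$ violates the relation. Hence there is a $\delta\in(0,1/2]$ such that every $g\in G$, and also $\operatorname{clip}(g)$, differs from $f^*$ by at least $\delta$ at one of these points. Let $\mathrm P_X$ be uniform on them.

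Otherwise choose points $x_0,\dots,x_n<1/2$ and functions $g_i\in G$ with $g_i(x_j)=\mathbf 1_{i=j}$. There is an infinite $H\subset(1/2,1]$ on which each $g_i$ is within $1/n$ of a constant $c_i$. Relabel so that $|c_0|$ is largest. If $c_0\ne0$, replace $g_i$ by $g_i-(c_i/c_0)g_0$ for $i\ge1$. Then $|g_i|\le2/n$ on $H$ for $i\ge1$.

Consequently, every $[-1,1]$-valued function on $S=\{x_1,\dots,x_n\}$ has an extension $g\in G$ with
$$|g|\le2\ \text{ on }H,\qquad\|g\|_G\le b:=\sum_{i\ge1}\|g_i\|_G.$$
Put $B=C_{\rm mul}b+C_{\rm add}$.

By Theorem 1, $B_G$ is online learnable. So is $\mathcal C=\{\operatorname{clip}(g):\|g\|_G\le B\}$, because a tree shattered by the clipped functions is shattered by the unclipped ones. Choose $J$ with $V_J(\mathcal C)\le J/4$, and take a binary search tree of depth $J$ in $H$. It has a path $z_1,\dots,z_J$ whose signs satisfy
$$\frac1J\sum_i\sigma_ih(z_i)\le\frac14\qquad\text{for all }h\in\mathcal C.$$
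These signs are the values $h_a(z_i)$ for some $a\ge1/2$. With $f^*=h_a/2$, the Cauchy–Schwarz inequality gives
$$\frac1J\sum_i\bigl(h(z_i)-f^*(z_i)\bigr)^2\ge\frac1{16},\qquad h\in\mathcal C.\tag{15}$$

Let $\mathrm P_X$ spread mass $\pi=10^{-4}$ uniformly over the $z_i$ and mass $1-\pi$ uniformly over $S$. Draw labels in $\{\pm1\}$ with conditional mean $f^*$. The expected fraction of points of $S$ that are observed exactly once tends to $(1-\pi)e^{-(1-\pi)}>1/3$. By the bounded differences inequality, the following event has probability at least $1/2$ for large $n$: at least $n/3$ points of $S$ are observed exactly once, and at most $2\pi n$ observations fall in $H$.

On this event, let $g$ extend the empirical label means on $S$, with value 0 at unobserved points. Let $f=f_{D,t}$ satisfy $\mathcal R_D(f)\le\mathcal R_D(0)$.

If $\mathcal R_D(f)\ge\mathcal R_D(g)$, some point of the segment $[0,g]$ has the same risk as $f$. Then $\|f\|_G\le B$ by (1), and (15) gives an error of at least $\pi/16$.

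If $\mathcal R_D(f)<\mathcal R_D(g)$, let $n_x$ count the observations at $x$. Since $g$ has squared residuals at most 9 on $H$,
$$\sum_{x\in S}n_x(f(x)-g(x))^2\le18\pi n.$$
So $|f-g|\ge1/4$ at no more than $288\pi n<n/30$ observed points of $S$. This leaves at least $3n/10$ points of $S$ at which $f$ is within $1/4$ of $\pm1$, while $f^*=-1/2$. The error is then at least $3(1-\pi)/160$. ∎
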